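# Maximizing a Connected Submodular Set Function: Approximation in Terms of the $k$-Center Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Deploying $k$ wireless routers as a connected network leads to the problem of maximizing a nondecreasing submodular set function over the connected sets of at most $k$ vertices of an undirected graph. Kuo, Lin, and Tsai gave an $O(\sqrt{k})$-approximation algorithm. The best known polynomial-time ratio is now $O(\log k)$, by a result of Belgi and Nutov.

We give a ratio that depends only on how closely $k$ routers could cover the graph. For a connected graph on $n$ vertices, let $d$ be the least radius for which $k$ balls cover all vertices, so that $d\le\lceil n/k\rceil$. We design a deterministic polynomial-time $O(\log^2(d+2))$-approximation algorithm. This ratio is $o(\log k)$ whenever $d\le 2^{o(\sqrt{\log k})}$, and it is $O((\log\log n)^2)$ when $k\ge n/\mathrm{polylog}(n)$. On trees we obtain $O(\log(2n/k))$. We also prove that, even on trees, no algorithm making polynomially many value queries has a smaller order of dependence on $n/k$. The worst-case ratio as a function of $k$ alone is not improved.

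## I. INTRODUCTION

A wireless mesh network is useful only if every router can reach the gateway. A planner with $k$ routers and $n$ candidate locations must therefore select a connected subgraph of the communication graph. Common objectives, such as the number of covered users and the total throughput, have diminishing returns. Kuo, Lin, and Tsai [1] captured these objectives in the maximum connected submodular set function (MCS) problem and gave an $O(\sqrt k)$-approximation algorithm for it.

This ratio has since been reduced. The submodular orienteering algorithm of Belgi and Nutov [2] yields $O(\log k)$ in polynomial time, and $O(\log k/\log\log k)$ is possible in quasi-polynomial time [3]. Both guarantees deteriorate as the network grows, even when the supply of routers nearly keeps pace with the area to be served.

We measure the scarcity of routers by the *$k$-center radius* $d$ of the graph. This is the least number of hops within which $k$ routers, not necessarily connected, can reach every location. It is at most $\lceil n/k\rceil$, and it can be far smaller when the locations are dense. A ratio of $O(d+1)$ is easy: connect the centers, attach $k$ greedily chosen vertices, and keep the best connected piece of size at most $k$. We reduce this dependence on $d$ to a polylogarithmic one, with no remaining factor that depends on $k$ or $n$.

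Our results concern connected undirected graphs, equal deployment costs, and a nondecreasing submodular function given by a value oracle. The contributions are as follows:

- We give a deterministic polynomial-time $O(\log^2(d+2))$-approximation algorithm (Theorem 2). Together with [2], it achieves $O(\min\{\log 2k,\ \log^2(d+2)\})$. This improves on $O(\log k)$ whenever $d\le2^{o(\sqrt{\log k})}$. It gives no improvement when, for example, $d=k^{\Omega(1)}$.
- For trees, we give a deterministic polynomial-time $O(\log(2n/k))$-approximation algorithm (Theorem 1).
- We prove an unconditional $\Omega(\log(2n/k))$ lower bound for randomized algorithms with polynomially many queries, on a family of trees in which $n/k$ is unbounded (Theorem 3). Thus, as a function of $n/k$, our ratio for trees is optimal up to a constant factor, and our ratio for general graphs is at most quadratic in the optimal one.

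Section II defines the problem, develops two tools, and applies them to trees. Section III treats general graphs and the applications to network deployment. Section IV proves the lower bound. Section V discusses related work, and Section VI concludes.

## II. CONNECTED SUBMODULAR SET FUNCTION PROBLEM

### A. Preliminaries

**Definition 1.** A function $f$ on the subsets of $V$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is *nondecreasing* if $f(A)\le f(B)$ whenever $A\subseteq B$.

We write $f(A\mid S)=f(A\cup S)-f(S)$. For a nondecreasing submodular $f$, this quantity is nonnegative, subadditive in $A$, and nonincreasing in $S$.

**Problem 1.** We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, an integer $1\le k\le n$, and a value oracle for a nondecreasing submodular $f$ with $f(\emptyset)=0$. The **MCS problem** asks for a set $S$ that induces a connected subgraph, satisfies $|S|\le k$, and maximizes $f(S)$.

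We denote the optimal value by $OPT$. Distances are hop distances in $G$. The set of vertices within distance $r$ of a vertex or vertex set $A$ is $B(A,r)$. Logarithms are binary.

**Definition 2.** The *$k$-center radius* $d$ of $G$ is the least integer such that $B(Y,d)=V$ for some $Y$ with $|Y|\le k$.

The next two lemmas are standard.

**Lemma 1.** *A connected set $X$ is the vertex set of a walk with $2|X|-1$ positions. Hence we can find a feasible solution of value at least $f(X)/(1+2|X|/k)$.*

**Proof:** Traverse a spanning tree of $X$ in depth-first order. Cut the walk into at most $1+2|X|/k$ segments of at most $k$ positions each. By subadditivity, the best segment has the stated value. ∎

**Lemma 2.** *If $B(Y,t)=V$ for an integer $t\ge0$, we can find a connected set $Z\supseteq Y$ with $|Z|\le(2t+1)|Y|$. Moreover, $d\le t+\lceil(2t+1)|Y|/k\rceil$.*

**Proof:** Assign each vertex to a nearest member of $Y$. The ends of any edge are assigned to members at distance at most $2t+1$. Since $G$ is connected, $|Y|-1$ paths of at most this length connect $Y$, and their union with $Y$ is $Z$. Now cut a walk through $Z$ into at most $k$ segments of at most $2\lceil|Z|/k\rceil$ positions, and place a center in the middle of each. ∎

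### B. Searching a Deployment Plan

Our algorithms first arrange parts of $G$ in a shallow hierarchy, without looking at $f$. They then search this hierarchy.

**Definition 3.** A *plan* is a rooted tree whose nodes $v$ carry nonempty sets $P_v\subseteq V$, which may overlap. For a subtree $T$, let
$$P(T)=\bigcup_{v\in T}P_v,\qquad c(T)=\sum_{v\in T}|P_v|.$$
We require $P(T)$ to be connected whenever $T$ contains the root. The plan has *at most $h$ levels* if each root-to-leaf path has at most $h$ nodes. It is *$\Lambda$-good* if, for some subtree $T$ containing the root, $c(T)\le\Lambda$ and $P(T)$ contains an optimal solution.

Algorithm 1 charges $\theta>0$ per unit of cost and visits each node once. It keeps a branch if a multiple of its marginal value pays for its cost. As in the recursive greedy analysis of Chekuri and Pál [4], each level adds one to the loss.

**Algorithm 1:** $\mathrm{Search}(v,S,a)$

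**Input:** A node $v$ of a plan, a set $S\subseteq V$, and a positive integer $a$

1. $X=P_v$ and $C=|P_v|$
2. **for** each child $u$ of $v$ **do**
3. &emsp; $(Y,C')=\mathrm{Search}(u,S\cup X,a-1)$
4. &emsp; **if** $(a-1)f(Y\mid S\cup X)\ge\theta C'$ **then** $X=X\cup Y$ and $C=C+C'$
5. **return** $(X,C)$

**Lemma 3.** *Suppose the part of the plan rooted at $v$ has at most $a$ levels. For every subtree $T$ with top node $v$, the output satisfies*
$$a f(X\mid S)-\theta C\ \ge\ f(P(T)\mid S)-\theta c(T).$$

**Proof:** We use induction on $a$. Let $X_u$ be the value of $X$ when child $u$ is examined, and let $(Y_u,C_u)$ be the result of that call. Put
$$\gamma_u=\max\{0,\ (a-1)f(Y_u\mid S\cup X_u)-\theta C_u\}.$$
The marginal values of the accepted sets add up to $f(X\mid S)-f(P_v\mid S)$. Therefore
$$\sum_u\gamma_u\le(a-1)f(X\mid S)-\theta(C-|P_v|).$$

For a child $u\in T$, let $T_u$ be the part of $T$ rooted at $u$. Induction and $X_u\subseteq X$ give $\gamma_u\ge f(P(T_u)\mid S\cup X)-\theta c(T_u)$. The other terms are nonnegative. Since $P_v\subseteq X$, subadditivity and monotonicity give
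$$
\begin{aligned}
\sum_u\gamma_u&\ge f(P(T)\mid S\cup X)-\theta(c(T)-|P_v|)\\
&\ge f(P(T)\mid S)-f(X\mid S)-\theta(c(T)-|P_v|).
\end{aligned}
$$
Comparing the two bounds proves the statement. The argument includes the base case, in which the sums are empty. ∎

**Lemma 4.** *Given a plan with at most $h$ levels and a number $\Lambda\ge k$, we can find a feasible solution in time polynomial in $n$ and the size of the plan. If the plan is $\Lambda$-good, the solution has value at least $\frac{k}{8h\Lambda}OPT$.*

**Proof:** Let $F=\max_v f(\{v\})$, so that $F\le OPT\le kF$. We may assume $F>0$. For $i=0,\dots,\lfloor\log k\rfloor$, run $\mathrm{Search}(\text{root},\emptyset,h)$ with $\theta=2^iF/(2\Lambda)$. Each output $X$ is connected and satisfies $|X|\le C$. Apply Lemma 1 to each output and keep the best result.

For some $i$ we have $OPT/4<\theta\Lambda\le OPT/2$. If the plan is $\Lambda$-good, Lemma 3 then gives
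$$hf(X)\ge OPT-\theta\Lambda+\theta|X|\ge\frac{OPT}{4}\left(1+\frac{|X|}{\Lambda}\right).$$
The bound follows because $1+2|X|/k\le(2\Lambda/k)(1+|X|/\Lambda)$. ∎

### C. Prices and the Case of Trees

We need plans for which both $h$ and $\Lambda/k$ are small. The following construction merges a deep tree into few levels. It spreads the weight of each node over the mass below that node, and it starts a new level when the accumulated price reaches the next power of two.

**Definition 4.** A *priced tree* is a rooted tree in which each node $g$ has a weight $s_g>0$, a mass $m_g>0$, and a price $\pi_g\in(0,4]$, such that

1) the masses of the children of $g$ sum to at most $m_g$,
2) the root $o$ satisfies $s_o\le\pi_om_o$,
3) a node $g$ with parent $p$ has $\pi_g=\min\{4,\ \pi_p+s_g/m_g\}$.

A *block* is a maximal connected set of nodes with the same value of $\lfloor\log\pi_g\rfloor$. Its top node is its *head*.

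**Lemma 5.** *A priced tree has the following properties.*

*(a) A block whose head $g$ has $\pi_g<4$ has total weight at most $2\pi_gm_g$.*

*(b) If a set $\mathcal Q$ of nodes is closed under taking parents, then*
$$\sum_{\text{heads }g\in\mathcal Q}\pi_gm_g\le4\Big(\pi_om_o+\sum_{g\in\mathcal Q}s_g\Big).$$

**Proof:** Let $I_o=(0,\pi_o]$, and let $I_g=(\pi_p,\pi_g]$ for a node $g$ with parent $p$. For each $t$, the nodes with $t\in I_g$ form an antichain. An antichain in the subtree of $g$ has total mass at most $m_g$.

(a) Every node $g'$ of the block has price below 4, so $s_{g'}\le m_{g'}|I_{g'}|$. Also, $I_{g'}\subseteq(0,2\pi_g)$. For each $t$ in this range, the nodes of the block with $t\in I_{g'}$ have total mass at most $m_g$. Integrating over $t$ proves (a).

(b) Let $M(t)$ be the total mass of the nodes $g\in\mathcal Q$ with $t\in I_g$. If $0<t'<t$, every node counted at $t$ lies in the subtree of a node counted at $t'$. Hence $M$ is nonincreasing.

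A head $g$ with $\lfloor\log\pi_g\rfloor=j$ satisfies $2^j\in I_g$ and $\pi_g<2^{j+1}$. The left side of (b) is therefore at most
$$\sum_j2^{j+1}M(2^j)\le4\int_0^\infty M(t)\,dt=4\sum_{g\in\mathcal Q}m_g|I_g|.$$
Finally, $m_o|I_o|=\pi_om_o$, and $m_g|I_g|\le s_g$ for $g\ne o$. ∎

**Theorem 1.** *When $G$ is a tree, the MCS problem has a deterministic polynomial-time $O(\log(2n/k))$-approximation algorithm.*

**Proof:** Try every vertex $o$ as the root. Give each vertex weight 1, let its mass be the size of its subtree, and set $\pi_o=k/n$. The blocks of this priced tree form a plan with at most $\log(n/k)+4$ levels.

A block with head $g$ has at most $2\pi_gm_g$ vertices. This is Lemma 5(a) if $\pi_g<4$, and it is immediate if $\pi_g=4$. When $o$ belongs to an optimal solution, that solution is closed under taking parents. By Lemma 5(b), the blocks that it meets have at most $8(k+k)$ vertices in total. The plan is thus $16k$-good, and Lemma 4 completes the proof. ∎

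## III. CONNECTED SUBMODULAR FUNCTION PROBLEM ON GENERAL GRAPHS

### A. Approximation Algorithm

Gonzalez's algorithm [5] finds $k$ distinct vertices whose balls of radius $2d$ cover $V$. Let $\delta$ be the larger of 1 and their actual covering radius. Lemma 2 gives a connected set $Z$ with
$$B(Z,\delta)=V,\qquad k\le|Z|\le3\delta k,\qquad 1\le\delta\le\max\{1,2d\}.$$
Buying $Z$ would lose a factor of order $\delta$, so we use it only as a measure. The *mass* of a vertex set $U$ is $\mu(U)=|U\cap Z|$.

We also need a cover of $G$ at each scale. Let $r$ be a power of two, possibly smaller than 1. Scan the vertices $y$ in nonincreasing order of $|B(y,r)|$. Select $y$ if $B(y,r)$ is disjoint from the balls already selected, and in that case set $\mathrm{ctr}_r(y)=y$. Otherwise, let $\mathrm{ctr}_r(y)$ be a previously selected vertex whose ball meets $B(y,r)$.

The selected vertices are the *$r$-centers*. The *cluster* of an $r$-center $x$ is
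$$C(x,r)=\bigcup_{y:\ \mathrm{ctr}_r(y)=x}B(y,r/2).$$
Each $y$ is within $2r$ of $\mathrm{ctr}_r(y)$, and $|B(y,r)|\le|B(\mathrm{ctr}_r(y),r)|$. It follows that
$$C(x,r)\subseteq B(x,5r/2),\qquad |B(z,r/2)|\le|B(x,r)|\quad\text{for all }z\in C(x,r).\tag{1}$$
For $r<1$, every vertex $x$ is an $r$-center and $C(x,r)=\{x\}$.

The idea of Algorithm 2 is as follows. A call with parameters $(x,r,\pi)$ serves a piece of length about $r$ of a walk through the optimal solution. At scales well above $\delta$, its cluster has mass $O(r/\pi)$, so the call can afford to spend about $\pi$ per unit of mass. It follows each vertex through smaller and smaller radii until the ball around that vertex is light. The vertex is then passed to a smaller cluster at twice the price. A single call may run through $\log k$ radii, but Lemma 5 merges them into blocks.

**Algorithm 2:** $\mathrm{Expand}(x,r,\pi)$

**Input:** A power of two $r$, an $r$-center $x$, and a price $\pi\in(0,4]$

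1. Create a *cluster node* with core $\{x\}$; **if** $r<1$ **then return**
2. Create the *top group* $g$, with vertex set $A_g=C(x,r)$, radius $s_g=r$, and price $\pi_g=\pi$
3. **while** some group $g$ of this call is unprocessed **do**
4. &emsp; $s=s_g/2$
5. &emsp; $L_g=\{y\in A_g:\ s<2\delta\ \text{ or }\ \pi_g\,\mu(B(y,s))\le s\}$
6. &emsp; Link two vertices of $A_g\setminus L_g$ if their distance is at most $4s$
7. &emsp; **for** each resulting component $A$, create a child group $g'$ of $g$ with $A_{g'}=A$, $s_{g'}=s$, and $\pi_{g'}=\min\{4,\ \pi_g+s/\mu(B(A,s))\}$
8. Divide the subtree of each child of the top group into blocks, and create a *block node* for each block, with the core given by Claim 2
9. **for** each group $g$ and each distinct $x'\in\{\mathrm{ctr}_{s_g/16}(y):y\in L_g\}$ **do**
10. &emsp; $\mathrm{Expand}(x',\ s_g/16,\ \min\{4,2\pi_g\})$

The cluster nodes and block nodes are the nodes of the plan. The *owner* of the top group is the cluster node of the call. The owner of any other group is the node of its block. The parent of a block node is the owner of the parent of its head. The parent of a cluster node created through Line 10 is the owner of $g$.

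For each node $v$, the set $P_v$ consists of its core and a shortest path from that core to the core of its parent, if it has one. All cores are connected, so this defines a plan.

Let $r_0$ be the power of two in $[4k,8k)$. The full algorithm builds one plan for each $r_0$-center $x$ by calling $\mathrm{Expand}(x,r_0,k/|Z|)$. It applies Lemma 4 to each plan and returns the best solution.

### B. Analysis

We first consider the groups of a single call. Their radii are integer powers of two. For a group $g$, define its *zone* $U_g=B(A_g,s_g)$, its *outer zone* $U_g^+=B(A_g,2s_g)$, and its mass $m_g=\mu(U_g)$.

By Line 6, distinct groups of the same radius $s$ are more than $4s$ apart, so their outer zones are disjoint. The outer zone of a child lies in the zone of its parent. If $g$ has parent $p$, Line 5 gives
$$2\delta\le s_g<\pi_p\,\mu(B(y,s_g))\le\pi_pm_g\le\pi_gm_g\qquad\text{for all }y\in A_g.\tag{2}$$
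In particular, $m_g>0$ and $\pi_g<2\pi_p$. The subtree of each child of the top group is therefore a priced tree, with the radii as weights. This justifies Line 8.

**Claim 1.** *Let $Q$ be a connected vertex set, and let $g_0$ be a group. The groups $g$ in the subtree of $g_0$ whose zones meet $Q$ satisfy $\sum s_g\le|Q\cap U_{g_0}|+2s_{g_0}$.*

**Proof:** Call $U_g^+\setminus U_g$ the *moat* of $g$. The moat of a proper descendant of $g$ lies in $U_g$. The moats of two incomparable groups lie in the outer zones of two distinct siblings. Hence all moats are pairwise disjoint.

Suppose that $g\ne g_0$, that $Q$ meets $U_g$, and that $Q\not\subseteq U_g^+$. Since $Q$ is connected, it has a vertex at each of the distances $s_g+1,\dots,2s_g$ from $A_g$. These $s_g$ vertices lie in the moat of $g$ and in $U_{g_0}$. Such groups thus contribute at most $|Q\cap U_{g_0}|$.

The remaining groups are $g_0$ and those with $Q\subseteq U_g^+$. Their radii are distinct, so they contribute at most $2s_{g_0}$. ∎

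**Claim 2.** *Let $\beta$ be a block with head $g$, and let $W=\pi_gm_g$. In polynomial time we can find a connected core $K$ with $|K|\le97W$ such that $A_{g'}\subseteq B(K,2s_{g'})$ for every $g'\in\beta$.*

**Proof:** We first show that
$$\sum_{g'\in\beta}s_{g'}\le3W.\tag{3}$$
If $\pi_g<4$, this follows from Lemma 5(a). If $\pi_g=4$, apply Claim 1 with $Q=Z$. Every zone of the block meets $Z$, because its radius is at least $\delta$. By (2), the sum is then at most $m_g+2s_g\le3W$.

For $y\in A_g$, let $\sigma(y)$ be the smallest radius of a group of $\beta$ containing $y$. Scan $A_g$ in nondecreasing order of $\sigma$. Make $y$ a *hub* if $B(y,\sigma(y))$ is disjoint from the balls of the earlier hubs. Every $y\in A_g$ is then within $2\sigma(y)$ of a hub.

The balls of the hubs are disjoint subsets of $U_g$, and all prices in $\beta$ are below $2\pi_g$. By (2),
$$\sum_{\text{hubs }y}\sigma(y)\le2W.\tag{4}$$

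Take a minimum spanning tree of the hubs under the distances of $G$. Let $K$ consist of the hubs and a shortest path for each edge of this tree. It remains to bound the length of the tree.

For $s\in\{1,2,4,\dots,s_g\}$, let $N(s)$ be the number of components obtained by linking hubs at distance at most $8s$. A hub $y$ with $\sigma(y)\le s$ belongs to a group of $\beta$ of radius $s$. Two hubs in such a group are joined by a chain of vertices of the group with steps of length at most $4s$. Replacing each inner vertex of the chain by a hub within distance $2s$ shows that the two hubs are in the same component. Consequently, $N(s_g)=1$ and
$$N(s)\le|\{g'\in\beta:s_{g'}=s\}|+|\{\text{hubs }y:\sigma(y)>s\}|.$$

The minimum spanning tree has exactly $N(s)-1$ edges longer than $8s$. By (3) and (4), its length is at most
$$8\,|\{\text{hubs}\}|+\sum_s16sN(s)\le8\cdot2W+16(3W+2W)=96W.$$
Since $W\ge1$, we get $|K|\le97W$. ∎

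By (1) and Claim 2, every vertex of a group $g$ is within $5s_g/2$ of the core of the owner of $g$. Going through any vertex of $A_g$, the core of a block with head $g$ is therefore within $2s_g+5s_g$ of the core of its parent. Using (2), we obtain
$$|P_v|\le104\,\pi_gm_g\qquad\text{for a block node }v\text{ with head }g.\tag{5}$$
Similarly, a cluster node $v$ of radius $r'=s_g/16$ created through Line 10 satisfies
$$|P_v|\le1+2r'+5s_g/2\le4s_g=64r'.\tag{6}$$

We now turn to the whole plan.

**Lemma 6.** *Each plan has $O(\log2\delta)$ levels and is built in polynomial time.*

**Proof:** *Levels.* Prices never decrease along a path of the plan. From one cluster node to the next, the price at least doubles or reaches 4. The initial price is at least $1/(3\delta)$, so the price equals 4 after $O(\log2\delta)$ cluster nodes.

Consider Line 5 with $\pi_g=4$ and $s\ge2\delta$. We have $s\le r_0/2<4k$. The connected set $Z$ meets $B(y,\delta)$. It therefore either lies in $B(y,s)$ or has a vertex at each of the distances $\delta,\dots,s$ from $y$. Thus
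$$\mu(B(y,s))\ge\min\{k,\ s-\delta+1\}>s/4,$$
and $L_g$ is empty. It follows that, once the price is 4, the next cluster node has radius less than $\delta$. Each further cluster node divides the radius by at least 16. Hence every path has $O(\log2\delta)$ cluster nodes.

A block node either directly follows a cluster node or increases $\lfloor\log\pi\rfloor$. So every path also has $O(\log2\delta)$ block nodes.

*Size.* Give a call $(x,r,\pi)$ the potential
$$\Phi(x,r)=r\cdot|B(x,r)|\cdot|B(x,3r)|.$$
Consider a call $(x',r',\pi')$ that it makes, where $x'=\mathrm{ctr}_{r'}(y)$, $y\in C(x,r)$, and $r'\le r/16$. Each pair $(x',r')$ occurs at most once among these calls. Indeed, two vertices with the same $r'$-center are within distance $4r'$, so they cannot lie in different groups of radius $16r'$.

By (1), we have $B(x',r')\subseteq B(x,3r)$. For a fixed $r'$, these balls are disjoint. Also, $B(x',3r')\subseteq B(y,r/2)$, so (1) gives $|B(x',3r')|\le|B(x,r)|$. Summing over the calls made by $(x,r,\pi)$,
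$$\sum\Phi(x',r')\le\sum_{r'\le r/16}r'\cdot|B(x,3r)|\cdot|B(x,r)|\le\Phi(x,r)/8.$$

The first call has potential at most $8kn^2$, and every call has potential at least $1/16$. There are thus $O(kn^2)$ calls. Each has $O(n\log2k)$ groups and takes polynomial time. ∎

**Lemma 7.** *One of the plans is $\Lambda$-good for a computable $\Lambda=O(k\log2\delta)$.*

**Proof:** By Lemma 1, an optimal solution is the vertex set of a walk with fewer than $2k$ positions. Repeat its last vertex to obtain a sequence $w_0,\dots,w_{r_0/2-1}$.

We assign dyadic intervals of positions to cluster nodes. An interval $I$ assigned to a node with parameters $(x,r,\pi)$ will satisfy
$$|I|=\max\{1,r/2\},\qquad Q_I:=\{w_i:i\in I\}\subseteq C(x,r).\tag{7}$$
Initially, we select the root of the plan with $x=\mathrm{ctr}_{r_0}(w_0)$ and assign all positions to it. We process an interval $I$ assigned to a node with $r\ge1$ in two steps.

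*Step 1: Select the blocks of this call whose heads $g$ satisfy $A_g\cap Q_I\ne\emptyset$.*

Let $m$ be the mass of the top group. We claim that $\pi m\le16r$ whenever the call has any blocks. For the first call, $\pi m\le k\le r$. Any other call was created for a vertex $y\in L_g$ of a preceding call, with $s=8r$ in Line 5. If $s<2\delta$, the present call has no blocks. Otherwise $\pi_g\mu(B(y,8r))\le8r$. The zone of the top group lies in $B(x,7r/2)\subseteq B(y,8r)$, and $\pi\le2\pi_g$. This proves the claim.

The children of the top group have prices below $2\pi$ and total mass at most $m$. Apply Lemma 5(b) in each of their subtrees to the groups that meet $Q_I$, and then apply Claim 1. The heads of the selected blocks satisfy
$$\sum\pi_gm_g\le4\,(2\pi m+|Q_I|+2r)\le140r\le280|I|.$$
By (5), these blocks cost at most $104\cdot280\,|I|$.

*Step 2: Divide $I$ among smaller clusters.*

For each $i\in I$, the vertex $w_i$ belongs to $L_g$ for exactly one group $g$ of the call. Let $v_i$ be the corresponding cluster node from Line 10, and let $r_i=s_g/16$ be its radius. Let $J_i\subseteq I$ be the dyadic interval of length $\max\{1,r_i/2\}$ that contains $i$.

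The maximal intervals among the $J_i$ partition $I$. For each maximal interval $J$, choose $i$ with $J_i=J$, select $v_i$, and assign $J$ to it. Since $Q_J\subseteq B(w_i,r_i/2)$, condition (7) holds. All block nodes between the present cluster node and $v_i$ were selected in Step 1. By (6), the cluster nodes selected in this step cost at most $128|I|$.

When the process ends, the selected nodes form a subtree containing the root. Each position $i$ is assigned to a node with $r<1$, whose core is $\{w_i\}$ by (7). The subtree therefore covers the optimal solution.

The intervals in one generation of the process are disjoint and have total length less than $4k$. So each generation costs $O(k)$, with the explicit constant obtained above. By Lemma 6, there are $O(\log2\delta)$ generations. ∎

**Theorem 2.** *On a connected graph with $k$-center radius $d$, the MCS problem has a deterministic polynomial-time $O(\log^2(d+2))$-approximation algorithm.*

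**Proof:** By Lemmas 6 and 7, we can apply Lemma 4 with $h=O(\log2\delta)$ and $\Lambda=O(k\log2\delta)$. The ratio is $8h\Lambda/k=O(\log^22\delta)$, and $\delta\le\max\{1,2d\}$. ∎

### C. Applications

Belgi and Nutov [2, Theorem 3(i)] consider walks with given endpoints and a given length budget. They find, in deterministic polynomial time, such a walk whose value is within a factor $O(\log2s)$ of the value of any $s$ vertices lying on such a walk.

By Lemma 1, an optimal solution is covered by two walks of length at most $k-1$. Running their algorithm for all pairs of endpoints, with budget $k-1$ and $s=k$, thus gives ratio $O(\log2k)$ for the MCS problem. We may return the better of that solution and ours.

**Corollary 1.** *The MCS problem has a deterministic polynomial-time $O(\min\{\log2k,\ \log^2(d+2)\})$-approximation algorithm.*

The radius $d$ is bounded by several familiar quantities.

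**Corollary 2.** *The algorithm of Theorem 2 achieves each of the following ratios:*

1) *$O(\log^2(2n/k))$ on every connected graph;*
2) *$O(\log^2(2+\gamma/k))$ if $G$ has a dominating set of size $\gamma$;*
3) *$O(\log^2(2+A/k))$ if $G$ is a unit disk graph whose vertices occupy $A$ cells of a square grid with side equal to half the communication range.*

**Proof:** For the first bound, apply Lemma 2 with $t=0$ and $Y=V$. For the second, take $t=1$. For the third, one vertex from each occupied cell gives a dominating set. ∎

The number of covered users and the total throughput are nondecreasing submodular functions [1]. For both deployment problems, the third bound depends only on the area of the field per router. It does not depend on the number of users or on how densely the candidate locations are placed.

We can also run the algorithm on the subgraph induced by every ball of $G$, taking a ball whole if it has at most $k$ vertices. Then $d$ may be replaced by the $k$-center radius of any such subgraph that contains an optimal solution. This version also handles disconnected graphs. If an optimal solution has radius $\varrho$, the new parameter is at most $\varrho$. In a unit disk graph it is also $O(1+\varrho^2/k)$, because a ball of radius $\varrho\ge1$ occupies $O(\varrho^2)$ cells.

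## IV. LOWER BOUND

We now show that a logarithmic dependence on $n/k$ is necessary. The instance adapts the trees used in lower bounds for group Steiner tree [6], [7]. A planted solution is hidden by a smoothing step of the kind used in symmetry gap arguments [8].

### A. The Instance

Fix integers $h\ge1$ and $b\ge\max\{2,h^4\}$, and let $\varepsilon=1/h$. Start with a complete $2b$-ary tree of height $h$, whose vertices we call nodes. Leaves have height 0. Replace the edge above each node of height $j$ by a path with $b^j$ edges. The size of the resulting tree $G$ and the budget are
$$n=1+(2^{h+1}-2)b^h,\qquad k=1+hb^h.$$
Thus $2^h/(h+1)\le n/k\le2^{h+1}$.

Arrange the children of each internal node in $b$ fixed pairs. Independently in each pair, color a uniformly random child red and the other blue. On $[0,1]^2$, define
$$\psi(s,t)=s+t-\frac{(s+t)^2}{4}+\frac{\max\{|s-t|-\varepsilon,\,0\}^2}{4}.$$

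For a leaf $v$, let $f_v(S)=|S\cap\{v\}|$. For an internal node $v$, let $f_v(S)=\psi(s,t)$, where $s$ and $t$ are the averages of $f_u(S)$ over its red and its blue children. The objective $f$ is the function at the root.

We also define a function $\bar f$ that does not depend on the colors. At a leaf, $\bar f_v=f_v$. At an internal node,
$$\bar f_v=z_v-\frac{z_v^2}{4},\qquad z_v=\frac1b\sum_{u\text{ child of }v}\bar f_u.$$
Again, $\bar f$ is the function at the root.

### B. Analysis

**Claim 3.** *The function $f$ is nondecreasing and submodular, takes values in $[0,1]$, and has $f(\emptyset)=0$. Moreover, $OPT\ge1/2$.*

**Proof:** Let $\eta(x)=\mathrm{sign}(x)\max\{|x|-\varepsilon,0\}$, which is nondecreasing and 1-Lipschitz. We have
$$\frac{\partial\psi}{\partial s}=1-\frac{s+t}{2}+\frac{\eta(s-t)}{2}\ge1-\max\{s,t\}\ge0.$$
This derivative is nonincreasing in both variables. By symmetry, the same properties hold for $\partial\psi/\partial t$. Also, $\psi(0,0)=0$ and $\psi(1,1)=1$.

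We argue by induction on the height; only submodularity needs checking. Let $S\subseteq S'$ give the pairs of averages $p\le p'$ at a node. Adding a vertex outside $S'$ increases these pairs by vectors $\Delta\ge\Delta'\ge0$. Then
$$\psi(p'+\Delta')-\psi(p')\le\psi(p+\Delta')-\psi(p)\le\psi(p+\Delta)-\psi(p).$$

Finally, the subtree obtained by following only red children from the root has exactly $k$ vertices. Since $\psi(s,0)\ge(1-\varepsilon/2)s$, its value is at least $(1-\varepsilon/2)^h\ge1/2$. ∎

**Claim 4.** *Every feasible set $S$ has $\bar f(S)\le12/h$.*

**Proof:** We may assume $\bar f(S)>0$. Add to $S$ its path to the root. This adds no leaves and at most $b^h$ vertices. Let $\nu_jb^{h-j}$ be the number of nodes of height $j$ in the enlarged set. Counting its edges gives $\sum_{j<h}\nu_j\le h+1$. Since $\nu_h=1$, we have $\sum_{j=1}^h\nu_j\le h+2$.

Let $a_jb^{h-j}$ be the sum of $\bar f_v(S)$ over the nodes of height $j$. All $a_j$ and $\nu_j$ are positive. At height $j\ge1$, the values $z_v$ sum to $a_{j-1}b^{h-j}$, and at most $\nu_jb^{h-j}$ of them are nonzero. By the Cauchy–Schwarz inequality,
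$$a_j\le a_{j-1}-\frac{a_{j-1}^2}{4\nu_j},\qquad\text{and hence}\qquad\frac1{a_j}\ge\frac1{a_{j-1}}+\frac1{4\nu_j}.$$
Therefore
$$\frac1{\bar f(S)}=\frac1{a_h}\ge\sum_{j=1}^h\frac1{4\nu_j}\ge\frac{h^2}{4(h+2)}\ge\frac h{12}.\qquad∎$$

**Theorem 3.** *There is a constant $b_0$ with the following property. Let $h\ge1$ and $b\ge\max\{h^4,b_0\}$, and consider the tree and budget above. For every randomized algorithm making at most $e^{\sqrt b/4}$ value queries, there is a coloring for which its expected value is at most $(26/h)\,OPT$.*

**Proof:** Fix any set $S$. At an internal node, consider the difference between the red and the blue averages of $\bar f_u(S)$. It is a sum of $b$ independent variables of mean zero, each in $[-1/b,1/b]$. By Hoeffding's inequality, its absolute value exceeds $\varepsilon$ with probability at most $2e^{-\varepsilon^2b/2}\le2e^{-\sqrt b/2}$. If this happens at no node, induction on the height gives $f(S)=\bar f(S)$.

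Fix the random bits of the algorithm and run it with the oracle $\bar f$. Its queries and its output do not depend on the colors. By the union bound, $f$ and $\bar f$ agree on all these sets except with probability at most
$$2n\,(e^{\sqrt b/4}+1)\,e^{-\sqrt b/2}.$$
Since $n\le2(2b)^h$ and $h\le b^{1/4}$, this is at most $1/h$ for a sufficiently large $b_0$.

When the functions agree on these sets, the run with oracle $f$ is identical. By Claim 4, its output has value at most $12/h$. The expected value over the colors and the random bits is thus at most $13/h$. Some fixed coloring attains this bound, and $OPT\ge1/2$ by Claim 3. ∎

As $b$ grows, $e^{\sqrt b/4}$ exceeds every polynomial in $n$. In these instances $h=\Theta(\log(2n/k))$ and $d\le2^{h+1}$. Hence no algorithm with polynomially many queries can guarantee a ratio that is a sublogarithmic function of $n/k$ or of $d$. The choice $b=h^4$ also gives a lower bound of $\Omega(\log k/\log\log k)$ in the same model.

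## V. RELATED WORK

The $O(\sqrt k)$ ratio for the MCS problem is due to Kuo, Lin, and Tsai [1]. They also treat unequal deployment costs, which we do not consider. For coverage functions, Vandin, Upfal, and Raphael [9] obtain a ratio linear in the radius $\varrho$ of the optimal solution. Cervenjak et al. [10] obtain $O(\varrho^\epsilon)$ for submodular functions and every fixed $\epsilon>0$. These two results are the closest to ours in their choice of parameter: they use one center where we use $k$.

Polylogarithmic ratios come from work on group and polymatroid Steiner trees [11], [12]. Recursive greedy algorithms give $O(\log k/\log\log k)$ in quasi-polynomial time [3], [4]. Recent polynomial-time results include those of Rohwedder [13] for submodular orienteering and of Hajiaghayi and Yun [14] for group Steiner tree. These led to the logarithmic ratio of Belgi and Nutov [2]. Conditional hardness results appear in [6], [15]. All these bounds are stated in terms of the size of the instance or of the solution.

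Several of our tools have earlier sources. Algorithm 1 combines the level-by-level analysis of [4] with a test that weighs marginal value against scaled cost, as in [16]. Representing a metric by a tree with repeated vertices is the multi-embedding idea of Bartal and Mendel [17]. Controlling the size of such a representation through the growth of balls is also used in [14]. The moats in Claim 1 follow the primal-dual analysis of Steiner trees [18], and the choice of hubs in Claim 2 follows the clustering step for facility location [19]. What we add is a price rule that bounds both the depth of the representation and its cost overhead by $O(\log(d+2))$, however many distance scales the graph has.

## VI. CONCLUSION

We have shown that the MCS problem admits a deterministic polynomial-time $O(\log^2(d+2))$-approximation, where $d$ is the $k$-center radius of the graph. This improves on the $O(\log k)$ ratio whenever $d\le2^{o(\sqrt{\log k})}$. On trees, the best ratio attainable with polynomially many value queries, as a function of $n/k$, is $\Theta(\log(2n/k))$. Two questions remain open: whether $O(\log(d+2))$ is attainable on general graphs, and whether $o(\log k)$ is attainable in polynomial time on all instances.
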